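\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}

\title{The critical temperature for posterior inference in high-dimensional Bayesian linear regression with low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

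\begin{document}
\maketitle

\begin{abstract}
Lee, Deb and Mukherjee proved central limit theorems and coverage guarantees for linear projections of the posterior in regression with a bounded signal-to-noise ratio. They assume that a norm of the coupling matrix of the posterior is below one. We determine how far this high-temperature condition can be relaxed, for symmetric priors on $[-1,1]$, i.i.d.\ symmetric bounded true coefficients, and designs with weakly correlated columns of nearly equal length.

There is an explicit critical value $\lambda_c$ for the top eigenvalue of the coupling matrix. For every attainable eigenvalue above $\lambda_c$, we give a two-way layout in which the posterior misses a normalized contrast by order $\sqrt p$. Below $\lambda_c$, the Gaussian limits and the coverage formula hold for all such designs and all delocalized directions. The best constant valid for all priors is $2.134\ldots$, in place of $1$. No temperature condition is needed if the prior is correct, or if the prior and the truth are both unimodal. A prior needs no such condition against any truth, at any noise level, if and only if it is log-concave. In one example the limiting coverage is exactly nominal below $\lambda_c$ and zero above it.
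\end{abstract}

\section{Introduction}
Let $X$ be an $n\times p$ design matrix, and suppose that a statistician fits the model
\[
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta_1,\dots,\beta_p\overset{\rm i.i.d.}{\sim}\mu,
\]
with $\sigma^2$ known and $\mu$ supported in $[-1,1]$. Write
\[
\Sigma_p:=\sigma^{-2}X^\top X=\Diag(d_1,\dots,d_p)-A_p,\qquad c:=\sigma^{-2}X^\top y,
\]
where $A_p$ has zero diagonal. With $\mu_i(db)\propto e^{-d_ib^2/2}\mu(db)$, the posterior is
\begin{equation}\label{eq:post}
\nu(d\beta)\propto\exp\Big(\tfrac12\beta^\top A_p\beta+c^\top\beta\Big)\prod_{i=1}^p\mu_i(d\beta_i).
\end{equation}
The low signal-to-noise ratio (SNR) regime is the one in which $\|\Sigma_p\|$ stays bounded, so that $\nu$ does not contract.

Lee, Deb and Mukherjee \cite{LDM} showed that inference for $q^\top\beta$ is still possible in this regime. Their Theorems 3.4 and 4.1 take the true coefficients to be i.i.d.\ from a law $\mu^\star$, with $\mu$ and $\mu^\star$ symmetric. They give Gaussian limits for $q^\top\beta$ and for its posterior mean, an explicit centering, and the limiting coverage of a credible interval. The main hypotheses, inherited from \cite{RFIM}, are that $q$ is a delocalized approximate eigenvector of $A_p$ and that
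\begin{equation}\label{eq:old}
\|A_p\|_4\le\rho<1,\qquad \alpha_p:=\max_i\sum_jA_p(i,j)^2=o(p^{-1/2}).
\end{equation}
Section 6 of \cite{LDM} asks whether the first of these, the high-temperature condition, can be relaxed. In their analysis of variance (ANOVA) example it reads $\sigma^2>1/2$.

Earlier results outside high temperature do not settle this question. Mukherjee and Sen \cite{MS} prove laws of large numbers under a separation condition, which they verify at high temperature or under a convexity assumption on the prior. Lacker, Mukherjee and Yeung \cite{LMY} treat log-concave models. Fluctuations at low temperature are known for the random field Curie--Weiss model \cite{AP} and for nearly regular ferromagnets in a constant field \cite{DM}. The subsequent paper \cite{LD} concerns the white noise design, where $\|A_p\|\to0$. General Poincar\'e inequalities for Ising models hold when the spectrum of the coupling has width below one \cite{BB,EKZ}, or when the couplings are weak and the operator norm is below one \cite{Wang}. These are uniform in the field $c$, so they stop at the critical point $1$ of the zero-field model. The low-temperature inequalities of \cite{PS} need a strong field or a strongly ordered phase.

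The ANOVA model suggests what can go wrong. Adding $t$ to every row effect and subtracting $t$ from every column effect leaves the likelihood unchanged. The posterior therefore chooses $t$ by matching a shifted version of the prior to the estimated effects, which is a location problem. If the prior is correct, the best shift is zero. If it is not, the best shift can be nonzero even though everything is symmetric. Freedman and Diaconis \cite{FD,DF} found this source of inconsistency for estimates of a single location parameter. We show that, apart from a boundary case, it is the only obstruction to dropping the temperature condition over a large class of designs.

\subsection{Main Contributions}
Throughout, $\mu$ and $\mu^\star$ are symmetric with bounded support. The design has bounded SNR, nearly equal $d_i$, and $\alpha_p\log p\to0$. The critical value $\lambda_c$ is given by a one-dimensional formula in Definition \ref{def:lc}.
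\begin{itemize}
\item Theorem \ref{thm:lower} is the lower bound. For every attainable $\lambda>\lambda_c$ it gives a design with $\|A_p\|_4=\lambda$ that satisfies the remaining hypotheses of \cite[Theorems 3.4 and 4.1]{LDM}. On it the explicit centering is wrong by order $\sqrt p$, and short intervals around the Mean-Field estimate have vanishing coverage.
\item Theorem \ref{thm:upper} shows that no design fails earlier. If $\limsup\lmax(A_p)<\lambda_c$, the limit theorems hold, and Theorem \ref{thm:cover} gives the coverage. These results also replace $\alpha_p=o(p^{-1/2})$ by $\alpha_p=o(1/\log p)$ and remove the eigenvector condition.
\item Corollary \ref{cor:univ} shows that the constant $1$ in \eqref{eq:old} can be raised to $\rho_*\approx2.134$ and no further.
\item Theorem \ref{thm:priors} describes when $\lambda_c$ is too large for any design to reach. This gives a characterization of log-concave priors. Proposition \ref{prop:jump} gives an example in which the coverage jumps from its nominal level to zero.
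\end{itemize}
Our setting is narrower than that of \cite{LDM} in one respect: they require only four moments of $\mu^\star$. We do not treat the case $\lmax(A_p)\to\lambda_c$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_r$ for the $\ell_r$ norm and the $(r,r)$ operator norm. The Kolmogorov distance is $d_{KS}$ and the standard normal distribution function is $\Phi$. A star, as in $f^*$, denotes the Legendre transform. All limits are as $p\to\infty$, with $n=n(p)$ arbitrary. A sequence of deterministic vectors $a$ is \emph{delocalized} if $\|a\|=O(1)$ and $\|a\|_\infty\to0$. The constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, do not depend on $p$.

\section{Setup and preliminary results}

\subsection{Design matrix assumptions}
\begin{assume}[Design]\label{as:design}
The design is deterministic, and there are constants $K,d_0>0$ such that:
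\begin{enumerate}
\item[(i)] $\|\Sigma_p\|\le K$;
\item[(ii)] $\alpha_p\log p\to0$;
\item[(iii)] for each $\epsilon>0$, the number of $i$ with $|d_i-d_0|>\epsilon$ is bounded in $p$.
\end{enumerate}
\end{assume}
Assumptions 2.1--2.3 of \cite{LDM} imply all three conditions. Condition (i) gives $d_i\le K$ and $\|A_p\|\le K$. We also have
\begin{equation}\label{eq:ceiling}
\limsup_p\lmax(A_p)\le d_0 .
\end{equation}
Indeed, a unit eigenvector $a$ with eigenvalue at least $d_0$ has $\|a\|_\infty\le\sqrt{\alpha_p}/d_0$. Since $\Sigma_p\succeq0$, its eigenvalue is at most $\sum_id_ia_i^2=d_0+o(1)$. The next example attains every value in $(0,d_0]$.

\begin{ex}[Two-way layout with direct measurements]\label{ex:layout}
Let $p$ be even and $0<\lambda\le d_0$. Observe
\begin{align*}
y_{ij}&=\sigma\sqrt{2\lambda/p}\,(\beta_i+\beta_{p/2+j})+\varepsilon_{ij},&&1\le i,j\le p/2,\\
y_k&=\sigma\sqrt{d_0-\lambda}\,\beta_k+\varepsilon_k,&&1\le k\le p.
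\end{align*}
Let $q=p^{-1/2}(\mathbf 1_{p/2},-\mathbf 1_{p/2})$ and $\bar q=p^{-1/2}\mathbf 1_p$. Then
\[
d_i=d_0,\qquad A_p=\lambda(qq^\top-\bar q\bar q^\top),\qquad \alpha_p=2\lambda^2/p,
\]
and $\|A_p\|_r=\lambda$ for all $r\in[2,\infty]$. The choice $\lambda=d_0=1/(2\sigma^2)$ is the ANOVA design of \cite[Example 2.2]{LDM}.
\end{ex}

\subsection{Mean-Field variational approximation}
For $0\le i\le p$, let $\psi_i$ be the log moment generating function of $\mu_i$, where $\mu_0$ is defined using $d_0$. For nondegenerate $\mu$,
\begin{equation}\label{eq:psi}
|\psi_i'|<1,\qquad 0<\psi_i''\le1,\qquad|\psi_i'''|\le2 .
\end{equation}
The derivatives of $\psi_i'$ and $\psi_i''$ with respect to the parameter $d_i\in\R$ are joint cumulants of bounded variables, so they are bounded by an absolute constant. For $x\in\R^p$ put
\[
\Psi'(x):=(\psi_i'(x_i))_{i\le p},\qquad V(x):=\Diag(\psi_i''(x_i))_{i\le p}.
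\]
As in \cite{MS,LDM}, the mean $u$ of a best product approximation to $\nu$ maximizes
\begin{equation}\label{eq:H}
H(u):=\tfrac12u^\top A_pu+c^\top u-\sum_i\psi_i^*(u_i).
\end{equation}
A maximizer exists by upper semicontinuity on $[-1,1]^p$. Optimizing one coordinate at a time shows that it satisfies $u=\Psi'(c+A_pu)$. Uniqueness is not automatic here, so $u$ denotes any measurable choice of global maximizer. For a unit vector $q$, the posterior mean of $q^\top\beta$ is denoted by $\delta$.

\subsection{Data generating assumption}
\begin{assume}[Prior and truth]\label{as:dgp}
The prior $\mu$ is symmetric, nondegenerate and supported in $[-1,1]$. The data are $y=X\beta^\star+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. The coordinates of $\beta^\star$ are independent of $\varepsilon$ and i.i.d.\ from a symmetric law $\mu^\star$ with bounded support.
\end{assume}
The \emph{average coverage} of an interval $\mathcal I$ is $\PP(q^\top\beta^\star\in\mathcal I)$, taken over both $\beta^\star$ and $\varepsilon$.

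\begin{defi}[Critical eigenvalue]\label{def:lc}
Let $B\sim\mu^\star$ and $Z\sim N(0,1)$ be independent, and let $W:=d_0B+\sqrt{d_0}Z$. Define
\[
G(h):=\E[\psi_0(W+h)-\psi_0(W)],\qquad \kappa:=\sup_{h\ne0}\frac{2G(h)}{h^2},\qquad\lambda_c:=\frac1\kappa .
\]
\end{defi}
The function $G$ is even. Its curvature at zero, $\upsilon:=G''(0)=\E\psi_0''(W)$, is the constant in the limiting variance $\upsilon/(1-\lambda\upsilon)$ of \cite{LDM}. By \eqref{eq:psi}, $1\le\lambda_c\le1/\upsilon$.

\section{Main result: a sharp threshold for the linear statistic and posterior mean}\label{sec:main}

\subsection{Failure above the critical eigenvalue}
\begin{thm}\label{thm:lower}
Suppose Assumption \ref{as:dgp} holds and $\lambda_c<\lambda\le d_0$. Take the design and the contrast $q$ of Example \ref{ex:layout}. Then $q^\top\beta^\star$ and $q^\top\Psi'(c)$ are $O_P(1)$, and there are $a,\epsilon>0$ such that the following hold.
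\begin{enumerate}
\item[(a)] With probability tending to one,
\[
\nu\big(|q^\top\beta|\le a\sqrt p\big)\le e^{-\epsilon p}\qquad\text{and}\qquad|q^\top u|\ge a\sqrt p .
\]
\item[(b)] Any interval of length $o_P(\sqrt p)$ that contains $q^\top u$ has average coverage tending to zero.
\item[(c)] If $\lambda<d_0$, then $\PP(|\delta|\ge a\sqrt p/2)\to1$. The exact equal-tailed credible interval of any fixed level below one also has average coverage tending to zero.
\end{enumerate}
\end{thm}
In particular, no bounded multiple of $q^\top\Psi'(c)$ can center the posterior. The failure belongs to the exact posterior, so a better variational approximation would not repair it.

\subsection{Limiting distributions below the critical eigenvalue}
Let $\phi(b):=\E[\psi_0'(W)\mid B=b]$ and $\omega:=\E\Var(\psi_0'(W)\mid B)$. Define
\[
w:=(I-\upsilon A_p)^{-1}q,\qquad s_p^2:=\upsilon\,q^\top w,\qquad\varsigma_p^2:=\omega\|w\|^2-\upsilon^2w^\top A_pw .
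\]

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{as:design} and \ref{as:dgp} hold, $q$ is a delocalized unit vector, and
\begin{equation}\label{eq:sub}
\limsup_p\lmax(A_p)<\lambda_c .
\end{equation}
Then $s_p$ and $\varsigma_p$ are eventually bounded away from $0$ and $\infty$, and the following hold.
\begin{enumerate}
\item[(a)] The maximizer $u$ is unique with probability tending to one. Both $\delta$ and $q^\top u$ equal $w^\top\Psi'(c)+o_P(1)$.
\item[(b)] For $\beta\sim\nu$,
\[
d_{KS}\big(\mathrm{Law}(q^\top\beta-q^\top u\mid y),\,N(0,s_p^2)\big)\xrightarrow{P}0 .
\]
\item[(c)] With $b_p:=\sum_iw_i(\phi(\beta_i^\star)-\beta_i^\star)$,
\[
d_{KS}\big(\mathrm{Law}(\delta-q^\top\beta^\star-b_p\mid\beta^\star),\,N(0,\varsigma_p^2)\big)\xrightarrow{P}0 .
\]
\end{enumerate}
\end{thm}
If $A_pq=\lambda q$, then $w=q/(1-\lambda\upsilon)$ and these are the limits in \cite[Theorem 3.4]{LDM}. The number of eigenvalues of $A_p$ above one may grow with $p$, and the negative eigenvalues need only be bounded.

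\begin{remark}[White noise design]
Let $\sqrt nX$ have i.i.d.\ standardized sub-Gaussian entries, independent of $(\beta^\star,\varepsilon)$. Then $\|\Sigma_p-\sigma^{-2}I\|=O_P(\sqrt{p/n})$ for $p\le n$, and hence $\alpha_p\le\|A_p\|^2=O_P(p/n)$. Conditioning on $X$ and passing to subsequences shows that Theorem \ref{thm:upper} applies when $p\log p=o(n)$. Thus, under Assumption \ref{as:dgp}, the Mean-Field centering remains valid well beyond the range $p\ll n^{2/3}$ of \cite[Theorem 3.1]{LDM}. That theorem does not assume symmetry, which our proof needs.
\end{remark}

\subsection{The best constant for all priors}
The function $\rho\mapsto\E[\sqrt\rho Z\tanh(\sqrt\rho Z)]$ increases from $0$ to $\infty$. Let $\rho_*$ be the point where it equals one. Numerically, $\rho_*\approx2.134$.

\begin{cor}\label{cor:univ}
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:design} and \ref{as:dgp}, the bound $\limsup\lmax(A_p)<\rho_*$ implies \eqref{eq:sub}. In particular, $\|A_p\|_4\le\rho<\rho_*$ suffices.
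\item[(b)] For every $d_0>\rho_*$ there is a symmetric prior with support $[-1,1]$ such that $\lambda_c<d_0$ when $\mu^\star=\delta_0$. Hence $\rho_*$ cannot be increased in either bound of (a).
\end{enumerate}
\end{cor}
For the ANOVA design, the condition $\sigma^2>1/2$ can therefore be weakened to $\sigma^2>1/(2\rho_*)\approx0.234$, and this number cannot be lowered.

\section{Application: Bernstein--von Mises analogs at low temperature}\label{sec:app}
Let $\upsilon_p:=q^\top V(c)q$ and $z_\gamma:=\Phi^{-1}(1-\gamma/2)$. For a general direction, the credible interval of \cite{LDM} takes the form
\[
\mathcal I:=[\,q^\top u\pm z_\gamma\hat s_p\,],\qquad\hat s_p^2:=\upsilon_p\,q^\top(I-\upsilon_pA_p)^{-1}q .
\]
We set $\hat s_p=0$ if this expression is undefined or negative. Put $\mathrm{mse}:=\E(\psi_0'(W)-B)^2$.

\begin{thm}\label{thm:cover}
In the setting of Theorem \ref{thm:upper}, let $\tau_p^2:=s_p^2+(\mathrm{mse}-\upsilon)\|w\|^2$. Then $q^\top(u-\beta^\star)/\tau_p\xrightarrow{d}N(0,1)$ and
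\[
\PP(q^\top\beta^\star\in\mathcal I)=2\Phi(z_\gamma s_p/\tau_p)-1+o(1).
\]
The limit is $1-\gamma$ when $\mathrm{mse}=\upsilon$, and in particular when $\mu=\mu^\star$.
\end{thm}

If $\lambda_c>d_0$, then \eqref{eq:ceiling} makes \eqref{eq:sub} automatic, and Theorems \ref{thm:upper} and \ref{thm:cover} need no temperature condition. If $\lambda_c<d_0$, Theorem \ref{thm:lower} applies. The location problem from the introduction decides which case occurs. Let $f$ be the density of $\mu*N(0,1/d_0)$, let $Y:=W/d_0\sim\mu^\star*N(0,1/d_0)$, and put
\[
\Delta(t):=\E\log f(Y+t)-\E\log f(Y).
\]

\begin{thm}\label{thm:priors}
Let $\mu,\mu^\star$ be as in Assumption \ref{as:dgp}.
\begin{enumerate}
\item[(a)] We have $\lambda_c<d_0$ if and only if $\Delta(t)>0$ for some $t$. We have $\lambda_c>d_0$ if and only if $\Delta''(0)<0$ and $\Delta(t)<0$ for all $t\ne0$.
\item[(b)] If $\mu=\mu^\star$, or if both are unimodal, then $\lambda_c>d_0$ for every $d_0$.
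\item[(c)] If $\mu$ is log-concave, then $\lambda_c>d_0$ for every $\mu^\star$ and $d_0$. If $\mu$ is not log-concave, then for every large $d_0$ there is $b\in[0,1]$ such that $\lambda_c<d_0$ for $\mu^\star=\frac12(\delta_b+\delta_{-b})$.
\end{enumerate}
\end{thm}
A unimodal law may have an atom at zero. Part (b) therefore covers spike-and-slab priors and truths with symmetric unimodal slabs, however badly the sparsity is misspecified.

One might expect the theory to hold until the variance $\upsilon/(1-\lambda\upsilon)$ diverges. The next example shows that it can fail earlier, and with no prior loss of coverage.

\begin{prop}[A jump in coverage]\label{prop:jump}
Let $\mu$ have density proportional to $1-x^2+6x^4$ on $[-1,1]$. For every large $d_0$ there is $b\in(0,1/5)$ such that, for $\mu^\star=\frac12(\delta_b+\delta_{-b})$,
\[
\mathrm{mse}=\upsilon\qquad\text{and}\qquad\lambda_c<d_0<1/\upsilon .
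\]
Consequently, in Example \ref{ex:layout} the average coverage of $\mathcal I$ tends to $1-\gamma$ for $\lambda\in(0,\lambda_c)$, and to $0$ for $\lambda\in(\lambda_c,d_0]$.
\end{prop}

\section{Proof overview and technical challenges}
Theorem \ref{thm:lower} is a free energy comparison of the kind familiar from the random field Curie--Weiss model, where first-order transitions go back to Aharony \cite{Ah}. Most of the work lies in showing that no other design fails sooner. Below $\lambda_c$ the objective $H$ need not be concave, and its fixed point map need not be a contraction. The argument must use the randomness of $c$, and must do so over an eigenspace of growing dimension.

Following \cite{BB,KLR}, we remove the large positive eigenvalues of $A_p$ by a Gaussian auxiliary variable, whose density we write as proportional to $e^{-U}$. The remaining model has a Poincar\'e inequality in every field, by an adaptation of the two-spin argument of Wang \cite{Wang}. Three further steps are needed.

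First, we show that the inequality $2G(h)\le\kappa h^2$ has a sample version, uniformly over the top eigenspace and over all scales (Lemma \ref{lem:k}).

Second, the sample inequality implies that $U$ has a global supporting paraboloid at each point where the effective fields are close to $c$. The supremum $\tilde U$ of these paraboloids is strongly convex, lies below $U$, and equals $U$ at those points. If those points carry most of the mass of $e^{-U}$, Gaussian isoperimetry forces them to carry almost all the mass of $e^{-\tilde U}$. Concentration then passes from $e^{-\tilde U}$ to the posterior (Lemma \ref{lem:improve}).

Third, we verify the hypothesis of that lemma by switching on the interaction in small steps. At each step the posterior mean agrees on a good set with an odd Lipschitz function of $c$. Symmetry and concentration then keep $A_p$ times the mean small in every coordinate, which allows the next step. The same use of oddness removes the bias that leads to the condition $\alpha_p=o(p^{-1/2})$.

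\section{Discussion}
Within Assumptions \ref{as:design} and \ref{as:dgp}, a temperature condition is needed only when the prior is misspecified, and $\lambda_c$ is its exact threshold. The threshold is sharp over the class of designs. A particular design may behave well beyond it.

Several questions remain open. We have not described the fluctuations at $\lambda=\lambda_c$, or the shape of the posterior around its wrong location when $\lambda>\lambda_c$. The factor $\log p$ in Assumption \ref{as:design} comes from controlling all coordinates at once, and we do not know whether it is needed. Some smallness of $\alpha_p$ is natural, since the Mean-Field approximation is inaccurate in the proportional regime \cite{Qiu}. Asymmetric laws and unbounded $\mu^\star$ would need further arguments.

\appendix
\section*{Appendix}
Appendix \ref{app:A} derives the results from three lemmas. The main one, Lemma \ref{lem:main}, is proved in Appendix \ref{app:B}. The auxiliary lemmas are proved in Appendix \ref{app:C}.

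\section{Proof of results in Sections \ref{sec:main} and \ref{sec:app}}\label{app:A}

\subsection{Preliminaries: cited inequalities}
\begin{enumerate}
\item[(T1)] The convolution of a compactly supported law on $\R$ with a nondegenerate Gaussian satisfies a log-Sobolev inequality \cite{Zim}. Log-Sobolev inequalities tensorize, and imply the Poincar\'e inequality and Gaussian concentration of Lipschitz functions.
\item[(T2)] If $\tilde U-\eta\|\cdot\|^2/2$ is convex, then $\tilde\pi\propto e^{-\tilde U}$ is an $\eta^{-1/2}$-Lipschitz image of $N(0,I)$ \cite{Caf}. Hence $\tilde\pi$ satisfies the Poincar\'e inequality and Gaussian concentration with constant $1/\eta$. Also, the $r$-neighborhood of a set $S$ has measure at least $\Phi(\Phi^{-1}(\tilde\pi(S))+\sqrt\eta\,r)$.
\item[(T3)] Let $\xi\sim N(0,\Sigma)$, and let $g$ be $C^2$ with $\|\nabla g\|\le k_1$, $\|\nabla^2g\|\le k_2$ and $\Var g(\xi)=v>0$. Then $g(\xi)$ is within $2\sqrt5\|\Sigma\|^{3/2}k_1k_2/v$ in total variation of the normal law with the same mean and variance \cite[Theorem 2.2]{Cha}.
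\item[(T4)] Let $P$ be an orthogonal projection on $\R^p$ and $g\sim N(0,I)$. The Euclidean unit ball of its range has an $\epsilon$-net in $\ell_\infty$ of log-cardinality at most $C(\E\|Pg\|_\infty/\epsilon)^2$. This is the dual Sudakov inequality \cite[Section 3.3]{LT}.
\item[(T5)] If $\xi,\xi'$ are i.i.d.\ centered Gaussian vectors and $F$ is a smooth Lipschitz map into a finite-dimensional normed space, then $\E\|F(\xi)-\E F(\xi)\|\le\frac\pi2\E\|DF(\xi)\xi'\|$ \cite{Pis}.
\item[(T6)] For symmetric $p\times p$ matrices $M_i$ and i.i.d.\ standard Gaussian or Rademacher variables $g_i$, we have $\E\|\sum_ig_iM_i\|\le(2\log(2p)\|\sum_iM_i^2\|)^{1/2}$ \cite[Theorem 4.1.1]{Tro}.
\end{enumerate}

\subsection{Notations and common lemmas}
Assumptions \ref{as:design} and \ref{as:dgp} are in force from now on. Write $A=A_p$, $\Sigma=\Sigma_p$ and $\alpha=\max(\alpha_p,1/p)$. We often use that $\|Av\|_\infty\le\sqrt\alpha\|v\|$, and that the matrix $(A_{ij}^2)$ has spectral norm at most $\alpha$. We have
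\[
c=\Sigma\beta^\star+\xi=\tilde c-A\beta^\star,\qquad\tilde c_i:=d_i\beta_i^\star+\xi_i,
\]
where $\xi\sim N(0,\Sigma)$ is independent of $\beta^\star$. In particular, $c$ and $-c$ have the same law.

Put $\mathfrak e_i:=\sqrt\alpha+|d_i-d_0|$. The coupling $(\beta_i^\star,\xi_i)=(B,\sqrt{d_i}Z)$ gives $\E|c_i-W|\lesssim\mathfrak e_i$. Therefore
\begin{equation}\label{eq:means}
\sup_h\big|\E\psi_i^{(j)}(c_i+h)-G^{(j)}(h)\big|\lesssim\mathfrak e_i,\qquad j=1,2,
\end{equation}
and the same holds for $\tilde c_i$. The $\mathfrak e_i$ are bounded, and Assumption \ref{as:design}(iii) gives $\sum_i\mathfrak e_ia_i^2\to0$ for every delocalized $a$. We write $\nu_{J,x}$ for the measure \eqref{eq:post} with $(A_p,c)$ replaced by $(J,x)$.

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] Let $g:\R^p\to\R$ be $L$-Lipschitz, with local Lipschitz constant $|\nabla g|$. Then $\Var g(c)\lesssim\E|\nabla g|^2(c)$ and $\PP(|g(c)-\E g(c)|>t)\le2e^{-t^2/(CL^2)}$.
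\item[(b)] Let $\cG=-\cG$, and let $F:\cG\to\R^p$ be odd and $L$-Lipschitz. Then $F$ has an odd $L$-Lipschitz extension $\bar F$ to $\R^p$, and $\PP(\|A\bar F(c)\|_\infty>CL\sqrt{\alpha\log p})\le p^{-3}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $a,a'$ be delocalized.
\begin{enumerate}
\item[(a)] $a^\top(V(c)-\upsilon I)a'\xrightarrow{P}0$ and $\E\|A(V(c)-\upsilon I)a\|^2\to0$.
\item[(b)] $a^\top\Psi'(c)=a^\top\Psi'(\tilde c)-\upsilon a^\top A\beta^\star+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:main}
Assume \eqref{eq:sub}. Let $F(x)$ be either the mean of $\nu_{A,x}$, or a maximizer of \eqref{eq:H} with $c$ replaced by $x$. In each case there is an open set $\cG=-\cG\subset\R^p$ with the following properties for large $p$.
\begin{enumerate}
\item[(a)] On $\cG$ the map $F$ is uniquely defined, odd and $C^1$, and $\|F(x)-F(x')\|\lesssim\|x-x'\|$ for all $x,x'\in\cG$. Its Jacobian $\Gamma$ satisfies
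\[
\|\Gamma(x)-V(x)(I+A\Gamma(x))\|\lesssim\|AF(x)\|_\infty+\sqrt\alpha,\qquad x\in\cG .
\]
\item[(b)] $\PP(c\in\cG)\to1$. In the case of the mean, $\PP(c+sq\in\cG\text{ for all }|s|\le S)\to1$ for every fixed $S$ and every delocalized unit vector $q$.
\end{enumerate}
\end{lemma}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both $q^\top\beta^\star$ and $q^\top\Psi'(c)$ have mean zero by symmetry. They have bounded variance, the second by Lemma \ref{lem:conc}(a).

(a) Since $\lambda\kappa>1$, there is $h$ with $4\epsilon:=G(h)-h^2/(2\lambda)>0$. Let $z:=h\sqrt p\,q$, whose entries are $\pm h$. Put $v:=\Psi'(c+z)$ and $S:=\sum_i\psi_0(c_i)$. The Fenchel equality and completion of the square give
\begin{align*}
H(v)&=\sum_i\psi_0(c_i+z_i)+\frac\lambda2(q^\top v)^2-h\sqrt p\,q^\top v-\frac\lambda2(\bar q^\top v)^2\\
&\ge\sum_i\psi_0(c_i+z_i)-\frac{ph^2}{2\lambda}-\frac\lambda2(\bar q^\top v)^2 .
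\end{align*}
By \eqref{eq:means} and Lemma \ref{lem:conc}(a),
\[
\frac1p\Big(\sum_i\psi_0(c_i+z_i)-S\Big)\xrightarrow{P}G(h),\qquad\frac{\bar q^\top v}{\sqrt p}\xrightarrow{P}\frac{G'(h)+G'(-h)}2=0 .
\]
So $H(v)\ge S+3\epsilon p$ with probability tending to one. On this event, the Gibbs variational principle shows that the normalizing constant in \eqref{eq:post} is at least $e^{S+3\epsilon p}$.

Let $a:=2\sqrt{\epsilon/\lambda}$. Since $A\preceq\lambda qq^\top$, the set $\{|q^\top\beta|\le a\sqrt p\}$ contributes at most $e^{S+2\epsilon p}$ to the normalizing constant. This proves the first bound. Fenchel's inequality gives $H(u)\le S+\frac\lambda2(q^\top u)^2$, and $H(u)\ge H(v)$ then proves the second.

(b) This follows from (a) and $q^\top\beta^\star=O_P(1)$.

(c) The derivative of $\delta$ with respect to $c$ in the direction $q$ is $\Var_\nu(q^\top\beta)$. As $\Sigma q=(d_0-\lambda)q$ and $|\delta|\le\sqrt p$, Gaussian integration by parts yields
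\[
(d_0-\lambda)\,\E\Var_\nu(q^\top\beta)=\E[\delta\,q^\top\xi]\le\sqrt{p(d_0-\lambda)} .
\]
By Chebyshev's inequality, every fixed posterior quantile of $q^\top\beta$ is $\delta+O_P(p^{1/4})$. By (a), the median has absolute value at least $a\sqrt p$ with probability tending to one. Both claims follow.
\end{proof}

\subsection{CLTs below the critical eigenvalue}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\upsilon\le\kappa$, the eigenvalues of $I-\upsilon A$ are eventually bounded away from $0$ and $\infty$. So are $\|w\|$ and $s_p$. The identity $w=q+\upsilon Aw$ shows that $w$ is delocalized.

(a) Let $F,\cG$ be either pair from Lemma \ref{lem:main}, which also gives the uniqueness of $u$. On $\cG$ we have $\|\Gamma\|\lesssim1$ and
\[
q^\top\Gamma=w^\top(I-VA)\Gamma+w^\top(V-\upsilon I)A\Gamma .
\]
Hence, for $x\in\cG$,
\begin{equation}\label{eq:grad}
\|\Gamma(x)^\top q-V(x)w\|\lesssim\|AF(x)\|_\infty+\sqrt\alpha+\|A(V(x)-\upsilon I)w\| .
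\end{equation}
At $x=c$ the right side is $o_P(1)$, by Lemmas \ref{lem:conc}(b) and \ref{lem:avg}(a).

Let $g:=q^\top\bar F-w^\top\Psi'$. This function is odd and $C$-Lipschitz. On the open set $\cG$, the norm of its gradient is the left side of \eqref{eq:grad}. Thus $|\nabla g|(c)$ is bounded and $o_P(1)$. Lemma \ref{lem:conc}(a) gives $\E g(c)^2=\Var g(c)\to0$. Since $\PP(c\in\cG)\to1$, this proves (a).

(b) Take $F$ to be the mean. The function $s\mapsto\log\E_\nu e^{s(q^\top\beta-\delta)}$ vanishes at $0$ together with its derivative, and its second derivative is $q^\top\Gamma(c+sq)q$. With probability tending to one, $c+sq\in\cG$ for all $|s|\le S$. Moving from $c$ to $c+sq$ then changes $AF$ by $O(S\sqrt\alpha)$ in $\ell_\infty$, and changes $V$ by at most $2S\|q\|_\infty$ in norm. By \eqref{eq:grad} and Lemma \ref{lem:avg}(a), uniformly in $|s|\le S$,
\[
q^\top\Gamma(c+sq)q=q^\top V(c)w+o_P(1)=s_p^2+o_P(1).
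\]
Every subsequence therefore has a further subsequence along which $s_p$ converges and, almost surely, the posterior moment generating functions converge to the corresponding Gaussian one. This proves (b) with the centering $\delta$. Part (a) allows us to replace $\delta$ by $q^\top u$.

(c) This step follows the route of \cite{LDM}. Stein's identity and the Cauchy--Schwarz inequality give $\Var(\psi_0'(W)\mid B)>d_0\E[\psi_0''(W)\mid B]^2$. The inequality is strict because $\psi_0'$ is not affine. Hence $\omega>d_0\upsilon^2$. Also $w^\top Aw\le\sum_id_iw_i^2=d_0\|w\|^2+o(1)$, so $\varsigma_p$ is bounded away from zero.

Let $T:=w^\top\Psi'(\tilde c)$. By (a), Lemma \ref{lem:avg}(b) and $w=q+\upsilon Aw$,
\[
\delta-q^\top\beta^\star=T-w^\top\beta^\star+o_P(1).
\]
The variables $\E[\psi_i'(\tilde c_i)\mid\beta_i^\star]-\phi(\beta_i^\star)$ are independent, symmetric and $O(\mathfrak e_i)$. Thus $\E[T\mid\beta^\star]-w^\top\beta^\star=b_p+o_P(1)$.

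Put $\bar\upsilon_i:=\E[\psi_i''(\tilde c_i)\mid\beta_i^\star]$ and $\bar w_i:=\bar\upsilon_iw_i$. For a Gaussian pair, the $k$th derivative of $\E f_1(\xi_i)f_2(\xi_j)$ with respect to the covariance is $\E f_1^{(k)}(\xi_i)f_2^{(k)}(\xi_j)$. So for $i\ne j$,
\[
\Cov\big(\psi_i'(\tilde c_i),\psi_j'(\tilde c_j)\mid\beta^\star\big)=-A_{ij}\bar\upsilon_i\bar\upsilon_j+O(A_{ij}^2).
\]
Summing gives
\[
\Var(T\mid\beta^\star)=\sum_iw_i^2\Var(\psi_i'(\tilde c_i)\mid\beta_i^\star)-\bar w^\top A\bar w+O(\alpha).
\]
The sum has independent terms and equals $\omega\|w\|^2+o_P(1)$. Independence also gives $\E\|A(\bar w-\upsilon w)\|^2\lesssim\alpha+\sum_i\mathfrak e_i^2w_i^2\to0$. Hence $\Var(T\mid\beta^\star)=\varsigma_p^2+o_P(1)$. Now apply (T3) conditionally on $\beta^\star$, with $k_1=\|w\|$ and $k_2=2\|w\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
Let $r(d):=\E\sech^2(\sqrt dZ)$. This function decreases, and Stein's identity gives $d\,r(d)=\E[\sqrt dZ\tanh(\sqrt dZ)]$.

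(a) Since $\psi_0''\le1-(\psi_0')^2$, the function $\operatorname{artanh}\psi_0'$ is $1$-Lipschitz. It follows that $\psi_0'(x+t)-\psi_0'(x-t)\le2\tanh t$ for $t\ge0$. Therefore, for every $x$,
\[
\E\psi_0''(x+\sqrt{d_0}Z)=\frac{\E\big[|Z|\{\psi_0'(x+\sqrt{d_0}|Z|)-\psi_0'(x-\sqrt{d_0}|Z|)\}\big]}{2\sqrt{d_0}}\le r(d_0).
\]
Thus $G''\le r(d_0)$ and $\kappa\le r(d_0)$. Let $\bar\lambda:=\limsup\lmax(A)\geq 0$. By \eqref{eq:ceiling}, $\bar\lambda\kappa\le\bar\lambda\,r(\bar\lambda)<1$. The last claim follows from $\lmax(A)\le\|A\|_4$.

(b) Take $\mu=\frac{1-\epsilon}2(\delta_1+\delta_{-1})+\epsilon\,\mathrm{Unif}[-1,1]$. As $\epsilon\to0$, we have $\psi_0''\to\sech^2$ pointwise, so $\upsilon\to r(d_0)>1/d_0$. For small $\epsilon$ this gives $\lambda_c\le1/\upsilon<d_0$. Theorem \ref{thm:lower} then applies to designs with $\|A\|_4\le d_0$.
\end{proof}

\subsection{Application to credible intervals}
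\begin{proof}[Proof of Theorem \ref{thm:cover}]
The bias $b_p$ is a sum of independent centered terms of size $O(\|w\|_\infty)$. By Theorem \ref{thm:upper}(a),(c) and Lindeberg's theorem, for each $t$,
\[
\E e^{it\,q^\top(u-\beta^\star)}=e^{-t^2\varsigma_p^2/2}\,\E e^{itb_p}+o(1)=e^{-t^2(\varsigma_p^2+\Var b_p)/2}+o(1).
\]
The law of total variance gives $\varsigma_p^2+\Var b_p=\mathrm{mse}\,\|w\|^2-\upsilon^2w^\top Aw$. This equals $\tau_p^2$, because $s_p^2=\upsilon\|w\|^2-\upsilon^2w^\top Aw$. By Lemma \ref{lem:avg}(a), $\upsilon_p\to\upsilon$ and hence $\hat s_p/s_p\to1$ in probability. The coverage formula follows. If $\mu=\mu^\star$, then $\psi_0'(W)=\E[B\mid W]$ and $\psi_0''(W)=\Var(B\mid W)$, so $\mathrm{mse}=\upsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:priors}]
Let $\ell:=\log f$. Then
\begin{equation}\label{eq:tweedie}
\ell(y)=\psi_0(d_0y)-d_0y^2/2+\text{const}.
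\end{equation}

(a) As $\E Y=0$, \eqref{eq:tweedie} gives
\[
\frac{2G(d_0t)}{(d_0t)^2}=\frac1{d_0}+\frac{2\Delta(t)}{d_0^2t^2}.
\]
The left side extends continuously to $t=0$. It tends to $0$ as $|t|\to\infty$, since $0\le G(h)\le|h|$. So its supremum $\kappa$ is attained, possibly at $t=0$, and both equivalences follow.

(b) If $\mu=\mu^\star$, then $-\Delta(t)$ is the Kullback--Leibler divergence between $f$ and its shift, and $-\Delta''(0)$ is the Fisher information of $f$. Both are positive.

A symmetric unimodal law is a mixture of uniform laws on $[-a,a]$, $a\ge0$. In the second case, therefore, $f$ and the density $f^\star$ of $Y$ are even with strictly negative derivatives on $(0,\infty)$. For $t>0$,
\[
\Delta'(t)=\int_0^\infty\ell'(y)\,[f^\star(y-t)-f^\star(y+t)]\,dy<0,\qquad\Delta''(0)=-\int\ell'(f^\star)'<0 .
\]
Since $\Delta$ is even, (a) applies.

(c) If $\mu$ is log-concave, so is $f$. Then $\ell''\le0$ and $\ell''\not\equiv0$. As $Y$ has a positive density, $\Delta''<0$ everywhere, and (a) applies.

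For the converse, suppose that along some sequence $s=1/d_0\to0$ we have $\lambda_c\ge d_0$ for every $b\in[0,1]$. We show that $\mu$ is log-concave. Let $f_s$ be the density of $\mu*N(0,s)$, and let $L_s(b):=\E\log f_s(b+\sqrt sZ)$. For the truth $\frac12(\delta_b+\delta_{-b})$, \eqref{eq:tweedie} gives $L_s''(b)=d_0(d_0\upsilon-1)\le0$. So $L_s$ is concave on $[-1,1]$. Jensen's inequality, applied to $\psi_0$ and to the logarithm, gives
\[
e^{-1/2}f_s\le e^{L_s}\le f_{2s}.
\]
Let $\pi$ be a weak subsequential limit of the log-concave measures $e^{L_s(b)}1_{[-1,1]}(b)\,db$. The last display implies $\frac12e^{-1/2}\mu\le\pi\le\mu$.

Weak limits of log-concave measures are log-concave, and a nondegenerate log-concave measure on $\R$ has a log-concave density \cite{Bor}. Hence $\mu$ has a bounded density $f_0$, supported on an interval and locally bounded below in its interior. Let $b$ be a Lebesgue point of $f_0$ in that interior. For each $z$ we have $f_s(b+\sqrt sz)\to f_0(b)$, and $|\log f_s(b+\sqrt sz)|\le C_b(1+z^2)$ for small $s$. So $e^{L_s(b)}\to f_0(b)$. Fatou's lemma gives $\pi\ge\mu$. Thus $\mu=\pi$ is log-concave.
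\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jump}]
By \eqref{eq:tweedie}, $\psi_0'(W)-B=Z/\sqrt{d_0}+\ell'(Y)/d_0$. Using Stein's identity,
\begin{equation}\label{eq:bart}
\upsilon=\frac1{d_0}+\frac{\E\ell''(Y)}{d_0^2},\qquad\mathrm{mse}-\upsilon=\frac{\E[\ell''(Y)+\ell'(Y)^2]}{d_0^2}=\frac1{d_0^2}\,\E\frac{f''(Y)}{f(Y)} .
\end{equation}
Let $Q(x):=1-x^2+6x^4>0$. As $d_0\to\infty$, $f$ converges in $C^2$ to a multiple of $Q$ on compact subsets of $(-1,1)$. For $d_0\geq1$ we also have $|\ell(y)|+|f''(y)/f(y)|\le Cd_0^2(1+y^2)$ on $\R$. The Gaussian tail of $Y-B$ makes the contribution from outside such compact sets negligible. Hence, uniformly in $b\in[0,1/5]$,
\[
\E\frac{f''(Y)}{f(Y)}\to\frac{72b^2-2}{Q(b)},\qquad\Delta(3/4)\to\frac12\log\frac{Q(3/4+b)\,Q(3/4-b)}{Q(b)^2}.
\]
We have $Q\le1$ on $[0,1/5]$ and $Q>1$ on $[11/20,19/20]$. So for large $d_0$, $\Delta(3/4)>0$ for all these $b$, and $\lambda_c<d_0$ by Theorem \ref{thm:priors}(a).

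The first limit is negative at $b=0$ and positive at $b=1/5$. By continuity, some $b\in(0,1/5)$ has $\mathrm{mse}=\upsilon$. For this $b$, \eqref{eq:bart} gives $d_0\upsilon=1-\E\ell'(Y)^2/d_0<1$.

For $\lambda<\lambda_c$, apply Theorem \ref{thm:cover}. For $\lambda\in(\lambda_c,d_0]$, Lemma \ref{lem:avg}(a) gives $\hat s_p^2\to\upsilon/(1-\lambda\upsilon)$ in probability, so Theorem \ref{thm:lower}(b) applies.
\end{proof}

\section{Proof of the main lemma from Appendix \ref{app:A}}\label{app:B}

\subsection{Three ingredients}
Fix $\lambda$ with $\limsup\lmax(A)<\lambda<\lambda_c$, and then $\eta\in(0,1/4)$ with
\[
\lambda(\kappa+7\eta)\le1-3\eta .
\]
Let $P$ be the spectral projection of $A$ onto the eigenvalues above $\eta$, and let $\mathcal R$ be its range. Since $P\preceq A^2/\eta^2$ and $AP\preceq A^2/\eta$,
\begin{equation}\label{eq:diag}
P_{ii}\le\alpha/\eta^2,\qquad(AP)_{ii}\le\alpha/\eta .
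\end{equation}
For $x,z\in\R^p$ define
\[
D_x(z):=\sum_i\big[\psi_i(x_i+z_i)-\psi_i(x_i)-z_i\psi_i'(x_i)\big],\qquad k(x):=\sup_{z\in\mathcal R\setminus\{0\}}\frac{2D_x(z)}{\|z\|^2},
\]
with $k=0$ if $\mathcal R=\{0\}$. The function $k$ is even, and \eqref{eq:psi} gives $|k(x)-k(x')|\le2\|x-x'\|_\infty$. If $k(\theta)\le\kappa+7\eta$, then for all $v$,
\begin{equation}\label{eq:dual}
\tfrac12\|v\|^2\le D_\theta^*(v),\qquad\tfrac\lambda2\|Pv\|^2\le(1-3\eta)D_\theta^*(v).
\end{equation}
To see this, take $z=v$ and $z=Pv/(\kappa+7\eta)$ in $D_\theta^*(v)\ge z^\top v-D_\theta(z)$.

For a continuous $f$ on $[-1,1]^p$, let $\osc_if$ be its oscillation in the $i$th coordinate with the others fixed. Put $\mathcal E(f):=\sum_i\E(\osc_if)^2$, where the expectation is under the measure being considered.

\begin{lemma}\label{lem:k}
For every $\epsilon>0$, $\PP(k(c)\le\kappa+\epsilon)\to1$.
\end{lemma}

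In the next two lemmas, $J$ is a symmetric matrix with $\|J\|\le K$ and $\max_i\sum_jJ_{ij}^2\le\alpha$.

\begin{lemma}\label{lem:gap}
If $\lmax(J)\le1/2$ and $\alpha$ is below an absolute constant, then every $\nu_{J,x}$ satisfies $\Var f\le\mathcal E(f)$.
\end{lemma}

\begin{lemma}\label{lem:cov}
Suppose $\nu_{J,x}$ satisfies $\Var f\le L\,\mathcal E(f)+p^{-2}\|f\|_\infty^2$ for all continuous $f$. Let $m$ and $\Gamma$ be its mean and covariance. Then, with constants depending only on $K$ and $L$,
\[
\|\Gamma\|\lesssim1,\qquad\|\Gamma-V(x+Jm)(I+J\Gamma)\|\lesssim\sqrt\alpha .
\]
\end{lemma}

\subsection{The convex envelope}
For $t\in[0,1]$, let $F_t(x)$ be the mean of $\nu_{tA,x}$. Define the open symmetric set
\[
\cG_t:=\big\{x:\ k(x)<\kappa+\eta,\ \ \nu_{tA,x}(\|A\beta\|_\infty\le\eta)>0.9\big\}.
\]

\begin{lemma}\label{lem:improve}
For large $p$, uniformly in $t\in[0,1]$ and $x\in\cG_t$, the following hold under $\nu_{tA,x}$.
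\begin{enumerate}
\item[(a)] $\Var f\le C\mathcal E(f)+p^{-2}\|f\|_\infty^2$ for all continuous $f$.
\item[(b)] $\log\E e^{z^\top(\beta-F_t(x))}\lesssim\|z\|^2$ for all $z\in\R^p$.
\item[(c)] $\|F_t(x')-F_t(x)\|\lesssim\|x'-x\|$ for all $x'\in\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the auxiliary variable.} Put $M:=(tAP)^{1/2}$ and $J:=tA(I-P)$. Then $tA=M^2+J$, $\lmax(J)\le\eta$ and $J^2\preceq A^2$. Draw $\beta\sim\nu_{tA,x}$ and an independent $g\sim N(0,I_p)$, and set $\zeta:=M\beta+g$.

Given $\zeta$, the law of $\beta$ is $\nu_{J,x+M\zeta}$. The law of $\zeta$ is $\pi\propto e^{-U}$, where
\[
U(\zeta)=\tfrac12\|\zeta\|^2-\Lambda(x+M\zeta)
\]
and $\Lambda(\cdot)$ is the log normalizing constant of $\nu_{J,\cdot}$. Lemma \ref{lem:gap}, applied to linear functions, gives $\nabla^2\Lambda\preceq4I$ everywhere. With $m(\zeta):=\E[\beta\mid\zeta]$, it follows that
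\begin{equation}\label{eq:condsg}
\E\big[e^{z^\top(\beta-m(\zeta))}\mid\zeta\big]\le e^{2\|z\|^2}.
\end{equation}

Define the effective field and its level sets by
\[
\theta(\zeta):=x+M\zeta+Jm(\zeta),\qquad\Omega_r:=\{\zeta:\|\theta(\zeta)-x\|_\infty\le r\}.
\]
The Jacobian of $\theta$ is $M+J\,\nabla^2\Lambda\,M$. By \eqref{eq:diag}, each coordinate of $\theta$ is $C\sqrt\alpha$-Lipschitz. Moreover,
\[
\theta(\zeta)-x=tA\beta+Mg-J(\beta-m(\zeta)).
\]
By \eqref{eq:diag} and \eqref{eq:condsg}, the last two terms have expected $\ell_\infty$ norm $O(\sqrt{\alpha\log p})$. Since $x\in\cG_t$, for large $p$ we obtain
\begin{equation}\label{eq:mass}
\pi(\Omega_{2\eta})\ge4/5 .
\end{equation}

\emph{Step 2: supporting paraboloids.} We claim that for $\zeta_0\in\Omega_{3\eta}$ and all $a\in\R^p$,
\begin{equation}\label{eq:tangent}
U(\zeta_0+a)\ge U(\zeta_0)+\nabla U(\zeta_0)^\top a+\tfrac\eta2\|a\|^2 .
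\end{equation}
For $s\in[0,1]$, let $m_s:=m(\zeta_0+sa)$, $\theta_s:=\theta(\zeta_0+sa)$ and $v_s:=\Psi'(\theta_s)-\Psi'(\theta_0)$. The claim is equivalent to
\[
\mathcal B:=\int_0^1(Ma)^\top(m_s-m_0)\,ds\le\tfrac{1-\eta}2\|a\|^2 .
\]
We have $\dot\theta_s=Ma+J\dot m_s$, and the vectors $\dot m_s,\dot\theta_s,\dot v_s$ all have norm $O(\|a\|)$. Lemmas \ref{lem:gap} and \ref{lem:cov} hold in every field. They give $\|\dot m_s-V(\theta_s)\dot\theta_s\|\lesssim\sqrt\alpha\|a\|$, and hence $\|m_s-m_0-v_s\|\lesssim\sqrt\alpha\|a\|$.

Write $v=v_1$, and let $\simeq$ denote equality up to $O(\sqrt\alpha\|a\|^2)$. Then
\begin{align*}
\mathcal B&=\int_0^1\dot\theta_s^\top(m_s-m_0)\,ds-\tfrac12(m_1-m_0)^\top J(m_1-m_0)\\
&\simeq D_{\theta_0}(\theta_1-\theta_0)-\tfrac12v^\top Jv\\
&=v^\top(\theta_1-\theta_0)-D_{\theta_0}^*(v)-\tfrac12v^\top Jv\\
&\simeq v^\top Ma+\tfrac12v^\top Jv-D_{\theta_0}^*(v).
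\end{align*}
The second and third lines use $v_s=\nabla D_{\theta_0}(\theta_s-\theta_0)$. Since $\zeta_0\in\Omega_{3\eta}$, we have $k(\theta_0)\le\kappa+7\eta$, so \eqref{eq:dual} applies. It gives $\frac12v^\top Jv\le\eta D_{\theta_0}^*(v)$ and
\[
v^\top Ma\le\frac{1-2\eta}2\|a\|^2+\frac{\lambda\|Pv\|^2}{2(1-2\eta)}\le\frac{1-2\eta}2\|a\|^2+(1-\eta)D_{\theta_0}^*(v).
\]
Thus $\mathcal B\le(\frac{1-2\eta}2+C\sqrt\alpha)\|a\|^2$, which proves \eqref{eq:tangent} for large $p$.

\emph{Step 3: comparison with a log-concave measure.} Set
\[
\tilde U(\zeta):=\sup_{\zeta_0\in\Omega_{3\eta}}\Big\{U(\zeta_0)+\nabla U(\zeta_0)^\top(\zeta-\zeta_0)+\tfrac\eta2\|\zeta-\zeta_0\|^2\Big\},\qquad\tilde\pi\propto e^{-\tilde U}.
\]
The function $\tilde U-\eta\|\cdot\|^2/2$ is convex. By \eqref{eq:tangent}, $\tilde U\le U$, with equality on $\Omega_{3\eta}$. Let $b:=\tilde\pi(\Omega_{2\eta})>0$. The two measures are proportional on $\Omega_{3\eta}$, so \eqref{eq:mass} gives $\tilde\pi(\Omega_{3\eta})\le5b/4$.

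On the other hand, $\Omega_{3\eta}$ contains the $\eta/(C\sqrt\alpha)$-neighborhood of $\Omega_{2\eta}$. By (T2), for some $R\gtrsim\alpha^{-1/2}$,
\[
\Phi(\Phi^{-1}(b)+R)\le\tilde\pi(\Omega_{3\eta})\le5b/4 .
\]
Since $\Phi$ is log-concave, $\Phi(z+R)/\Phi(z)\ge2\Phi(R)>5/4$ for $z\le0$ and $R\ge1$. This forces $b>1/2$. Hence $\tilde\pi(\Omega_{3\eta}^c)\le e^{-R^2/2}\le p^{-3}$ for large $p$, and
\[
(1-p^{-3})\int e^{-\tilde U}\le\int e^{-U}\le\int e^{-\tilde U}.
\]
We conclude that
\begin{equation}\label{eq:compare}
\pi\le2\tilde\pi\ \text{ on }\R^p,\qquad\tilde\pi\le\pi\ \text{ on }\Omega_{3\eta},\qquad\tilde\pi(\Omega_{3\eta}^c)\le p^{-3}.
\end{equation}

\emph{Step 4: conclusion.} Let $\bar f(\zeta):=\E[f\mid\zeta]$. Then $\nabla\bar f=M\Cov(\beta,f\mid\zeta)$, so $\|\nabla\bar f\|^2\lesssim\Var(f\mid\zeta)$. By \eqref{eq:compare} and (T2),
\[
\Var_\pi\bar f\le2\Var_{\tilde\pi}\bar f\lesssim\E_{\tilde\pi}\Var(f\mid\zeta)\le\E_\pi\Var(f\mid\zeta)+p^{-3}\|f\|_\infty^2 .
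\]
Lemma \ref{lem:gap} gives $\E_\pi\Var(f\mid\zeta)\le\mathcal E(f)$. The law of total variance now proves (a).

The map $m(\cdot)$ is $C$-Lipschitz. With $\tilde m:=\E_{\tilde\pi}m(\zeta)$, the bounds \eqref{eq:condsg}, \eqref{eq:compare} and (T2) yield $\E e^{z^\top(\beta-\tilde m)}\le2e^{C\|z\|^2}$. Jensen's inequality for unit $z$ gives $\|F_t(x)-\tilde m\|\lesssim1$. So
\[
\chi(z):=\log\E e^{z^\top(\beta-F_t(x))}\lesssim1+\|z\|^2 .
\]
This is (b) for $\|z\|\ge1$. For $\|z\|<1$, use $e^{sy}\le1+sy+s^2e^{|y|}$ with $s=\|z\|$ and $y=z^\top(\beta-F_t(x))/\|z\|$.

Finally, $\chi$ is convex and nonnegative, and $\nabla\chi(z)=F_t(x+z)-F_t(x)$. If $a$ has length $\|z\|$ and points along $\nabla\chi(z)$, then $\|z\|\,\|\nabla\chi(z)\|\le\chi(z+a)\lesssim\|z\|^2$. This proves (c).
\end{proof}

\subsection{Switching on the interaction}
\begin{proof}[Proof of Lemma \ref{lem:main}]
Let $\mathcal T:=\{j/p^2:0\le j\le p^2\}$.

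\emph{The posterior mean.} Take $\cG=\cG_1$. The map $F_1$ is smooth and odd, and its Jacobian is the covariance matrix. Part (a) follows from Lemmas \ref{lem:improve} and \ref{lem:cov}, together with $\|V(x+AF_1(x))-V(x)\|\le2\|AF_1(x)\|_\infty$.

For (b), let $\bar F_t$ be the odd Lipschitz extension of $F_t|_{\cG_t}$ for $t\in\mathcal T\setminus\{0\}$, and let $\bar F_0:=F_0=\Psi'$. These functions are deterministic. By Lemmas \ref{lem:k} and \ref{lem:conc}(b), with probability tending to one,
\begin{equation}\label{eq:event}
k(c)\le\kappa+\eta/2,\qquad\max_{t\in\mathcal T}\|A\bar F_t(c)\|_\infty\le\eta/2 .
\end{equation}
Work on this event, and let $t\in\mathcal T$ satisfy $t=0$ or $c\in\cG_t$. Then $F_t(c)=\bar F_t(c)$. Lemma \ref{lem:improve}(b), or Hoeffding's inequality when $t=0$, gives
\begin{equation}\label{eq:small}
\nu_{tA,c}(\|A\beta\|_\infty>\eta)\le2p\,e^{-\eta^2/(C\alpha)}=o(1),
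\end{equation}
uniformly in $t$. If $t'$ is the next point of $\mathcal T$, the density of $\nu_{t'A,c}$ with respect to $\nu_{tA,c}$ is at most $e^{K/p}$. So $c\in\cG_{t'}$. By induction, $c\in\cG_1$ and \eqref{eq:small} holds at $t=1$.

For $|s|\le S$ we have $k(c+sq)\le k(c)+2S\|q\|_\infty$. For any event $E$, the Cauchy--Schwarz inequality and Lemma \ref{lem:improve}(b) give $\nu_{A,c+sq}(E)\le e^{CS^2}\nu_{A,c}(E)^{1/2}$. Hence $c+sq\in\cG_1$ for large $p$.

\emph{The Mean-Field maximizer.} Let $H_{t,x}$ be \eqref{eq:H} with $(A_p,c)$ replaced by $(tA,x)$. Define the symmetric set
\[
\cG_t':=\{x:\ k(x)<\kappa+\eta,\ \text{some maximizer $u$ of $H_{t,x}$ has }\|Au\|_\infty<\eta\}.
\]
Take such $x$ and $u$, and let $\theta:=x+tAu$. Then $u=\Psi'(\theta)$ and $k(\theta)\le\kappa+3\eta$. Since $tA\preceq\eta I+\lambda P$, \eqref{eq:dual} gives, for all $v$,
\begin{equation}\label{eq:growth}
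H_{t,x}(u+v)-H_{t,x}(u)=\tfrac t2v^\top Av-D_\theta^*(v)\le-\eta\|v\|^2 .
\end{equation}
So the maximizer is unique. Call it $u_t(x)$; it is odd in $x$.

Let $u'$ maximize $H_{t',x'}$, for arbitrary $t'$ and $x'$. On $[-1,1]^p$, the difference $H_{t',x'}-H_{t,x}$ has Lipschitz constant at most $\|x-x'\|+K\sqrt p\,|t-t'|$. Comparing with \eqref{eq:growth},
\begin{equation}\label{eq:stab}
\eta\|u'-u_t(x)\|\le\|x-x'\|+K\sqrt p\,|t-t'| .
\end{equation}
Thus $\cG_t'$ is open and $u_t$ is $\eta^{-1}$-Lipschitz on it.

Extend each $u_t|_{\cG'_t}$ as before, with $u_0=\Psi'$. The event \eqref{eq:event} for these extensions has probability tending to one. On it, $c\in\cG_0'$. If $c\in\cG_t'$, then $\|Au_t(c)\|_\infty\le\eta/2$, and \eqref{eq:stab} gives $c\in\cG_{t'}'$ at the next point of $\mathcal T$. Hence $\PP(c\in\cG_1')\to1$.

Take $\cG=\cG_1'$. By \eqref{eq:growth}, the Hessian $A-V(\theta)^{-1}$ of $H_{1,x}$ at $u_1(x)$ is negative definite. The implicit function theorem, applied to $u=\Psi'(x+Au)$, shows that the continuous map $u_1$ is $C^1$, with $\Gamma=V(\theta)(I+A\Gamma)$. As $\|V(\theta)-V(x)\|\le2\|Au_1(x)\|_\infty$, part (a) follows.
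\end{proof}

\section{Proof of auxiliary lemmas}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
(a) Let $g_1,g_2\sim N(0,I_p)$ be independent of each other and of $\beta^\star$. Then
\[
c\overset d=\Sigma(\beta^\star+K^{-1/2}g_1)+(\Sigma-\Sigma^2/K)^{1/2}g_2 .
\]
By (T1), the vector $(\beta^\star+K^{-1/2}g_1,\,g_2)$ satisfies a log-Sobolev inequality with a constant free of $p$. The displayed linear map has bounded norm, so (a) follows.

(b) Extend $F$ by Kirszbraun's theorem and take the odd part. Each coordinate of $A\bar F$ is odd and $L\sqrt\alpha$-Lipschitz, so it has mean zero at $c$. Apply (a) and a union bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
(a) By \eqref{eq:means}, $\|(\E V(c)-\upsilon I)a\|\to0$. By Lemma \ref{lem:conc}(a),
\[
\Var(a^\top V(c)a')\lesssim\sum_i(a_ia_i')^2\to0,\qquad\E\|A(V(c)-\E V(c))a\|^2\lesssim\sum_{i,j}A_{ij}^2a_i^2\lesssim\alpha .
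\]

(b) Let $R:=a^\top\Psi'(c)-a^\top\Psi'(\tilde c)+\upsilon a^\top A\beta^\star$. It is an odd function of $(\beta^\star,\xi)$, so $\E R=0$. With $r:=(V(c)-V(\tilde c))a$,
\[
\nabla_\xi R=r,\qquad\partial_{\beta_j^\star}R=d_jr_j-(A(V(c)-\upsilon I)a)_j .
\]
We have $|r_j|\le2|a_j(A\beta^\star)_j|$, and this bound does not involve $\beta_j^\star$. The sum over $j$ of its second moments is $O(\alpha)$. When $\beta_j^\star$ ranges over a bounded interval, $(A(V(c)-\upsilon I)a)_j$ changes by $O(\sum_iA_{ij}^2|a_i|)$. These changes form a vector of norm $O(\alpha)$. The Efron--Stein and Gaussian Poincar\'e inequalities now give
\[
\E R^2\lesssim\alpha+\E\|A(V(c)-\upsilon I)a\|^2\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:k}]
Fix $\epsilon\in(0,1)$. Constants in this proof may depend on $\epsilon$. Let
\[
g_i(h):=2\int_0^1(1-s)\psi_i''(c_i+sh)\,ds,\qquad\text{so that}\quad2D_c(z)=\sum_iz_i^2g_i(z_i).
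\]
By \eqref{eq:psi}, $g_i$ is $1$-Lipschitz in $h$ and $2$-Lipschitz in $c_i$, and $0\le g_i(h)\le\min(1,4/|h|)$. By \eqref{eq:means}, $\E g_i(h)\le\kappa+C\mathfrak e_i$ for all $h$.

Choose a Lipschitz cutoff $\chi:\R\to[0,1]$ that equals $1$ when $\epsilon\le|h|\le4/\epsilon$ and vanishes unless $\epsilon/2<|h|<8/\epsilon$. Wherever $\chi(h)<1$ we have $g_i(h)\le g_i(0)+\epsilon$. With $r_i(h):=h^2\chi(h)(g_i(h)-g_i(0))$, it follows that
\[
2D_c(z)\le\epsilon\|z\|^2+Q(z),\qquad Q(z):=z^\top V(c)z+\sum_ir_i(z_i).
\]
The $i$th term of $Q$ is $z_i^2$ times a convex combination of $g_i(0)$ and $g_i(z_i)$. By \eqref{eq:diag}, $\|z\|_\infty\le\sqrt\alpha\|z\|/\eta$ on $\mathcal R$. So $\E Q(z)\le(\kappa+o(1))\|z\|^2$, uniformly on $\mathcal R$. It remains to control the fluctuations of the two parts of $Q$.

\emph{The quadratic part.} Hoeffding's inequality gives $\E\|V(c)-V(\tilde c)\|\le2\E\|A\beta^\star\|_\infty\lesssim\sqrt{\alpha\log p}$. Let $P_i:=Pe_ie_i^\top P$, with $e_i$ the standard basis vectors. By \eqref{eq:diag}, $\|\sum_iP_i^2\|\le\alpha/\eta^2$. So (T6) bounds any Gaussian or Rademacher series in the $P_i$ with bounded coefficients by $C\sqrt{\alpha\log p}$ in expected norm.

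Consider $N:=PV(\tilde c)P=\sum_i\psi_i''(\tilde c_i)P_i$. By (T5), applied given $\beta^\star$,
\[
\E\|N-\E[N\mid\beta^\star]\|\le\frac\pi2\,\E\Big\|\sum_i\xi_i'\psi_i'''(\tilde c_i)P_i\Big\| .
\]
Since $\Sigma\preceq KI$, Jensen's inequality allows us to replace $\xi'$ by an $N(0,KI)$ vector, which gives such a series. The matrix $\E[N\mid\beta^\star]$ is a sum of the $P_i$ with independent bounded coefficients, and symmetrization gives another such series. Altogether,
\[
\E\|P(V(c)-\E V(c))P\|\lesssim\sqrt{\alpha\log p}\to0 .
\]

\emph{The remainder.} Let $S(z):=\sum_i(r_i(z_i)-\E r_i(z_i))$. If $z\in\mathcal R$ and $\|z\|\le R_0:=\epsilon\eta/(2\sqrt\alpha)$, then $S(z)=0$.

Fix $R=2^jR_0$ with $j\ge0$, and let $\mathcal K$ be the ball of radius $2R$ in $\mathcal R$. A point of $\mathcal K$ has at most $16R^2/\epsilon^2$ coordinates larger than $\epsilon/2$ in absolute value, and each $r_i$ is $C$-Lipschitz. So $|S(z)-S(z')|\le CR^2\|z-z'\|_\infty$ on $\mathcal K$. By (T4), $\mathcal K$ has an $(\epsilon/C)$-net in $\ell_\infty$ of log-cardinality $O(R^2\alpha\log p)=o(R^2)$.

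For fixed $z\in\mathcal K$, $S(z)$ is a $CR$-Lipschitz function of $c$, because $h^2\chi(h)\le8|h|/\epsilon$. Lemma \ref{lem:conc}(a) gives $\PP(S(z)>\epsilon R^2)\le2e^{-R^2/C}$. A union bound over the net yields, for large $p$ and all $j$,
\[
\PP\Big(\sup_{\mathcal K}S>2\epsilon R^2\Big)\le2e^{-R^2/(2C)} .
\]
Sum over $j$ and use $R_0\to\infty$. With probability tending to one, $S(z)\le2\epsilon\|z\|^2$ on all of $\mathcal R$. Combining the three estimates gives $\PP(k(c)\le\kappa+4\epsilon)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
We adapt the argument given in \cite{Wang} for two-valued spins. Absorb the diagonal of $J$ into the single-site measures. This raises $\lmax(J)$ by at most $\sqrt\alpha$. In this proof, $\|\cdot\|$ is the $L^2$ norm. Let
\[
\mathsf D_if:=f-\E[f\mid\beta_{-i}],\qquad\mathsf L:=\sum_i\mathsf D_i,\qquad a_i:=\Cov(f,\beta_i\mid\beta_{-i}),
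\]
so that $\|a_i\|\le\|\mathsf D_if\|$. We claim that for $i\ne j$,
\begin{equation}\label{eq:two}
\E[\mathsf D_if\,\mathsf D_jf]\ge-J_{ij}\E[a_ia_j]-CJ_{ij}^2\big(\|\mathsf D_if\|^2+\|\mathsf D_jf\|^2\big).
\end{equation}
It suffices to prove this conditionally on the other coordinates. Write $(x,y)=(\beta_i,\beta_j)$, $\epsilon=J_{ij}$ and $N^2=\|\mathsf D_if\|^2+\|\mathsf D_jf\|^2$. Expanding $e^{\epsilon xy}$ shows that the density of $(x,y)$ with respect to the product of its marginals is
\[
1+\epsilon(x-\E x)(y-\E y)+O(\epsilon^2),
\]
with an absolute constant. In particular, for small $\epsilon$ the additive functions form a closed subspace of $L^2$. Projecting onto it, write
\[
f=\E f+g(x)+h(y)+r,\qquad\E g=\E h=0,\qquad\E[r\mid x]=\E[r\mid y]=0 .
\]
Then $\mathsf D_if=g-\E[g\mid y]+r$ and $\|\E[g\mid y]\|\lesssim|\epsilon|\|g\|$, and similarly for $j$. So $\|g\|,\|h\|,\|r\|\lesssim N$. With $b_i:=\Cov(g,x)$ and $b_j:=\Cov(h,y)$,
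\[
\E[\mathsf D_if\,\mathsf D_jf]=\|r\|^2-\E[gh]+\E\big[\E[g\mid y]\,\E[h\mid x]\big]=\|r\|^2-\epsilon b_ib_j+O(\epsilon^2N^2).
\]
Also $\|a_i-b_i\|$ and $\|a_j-b_j\|$ are at most $\|r\|+C|\epsilon|N$. Therefore
\[
|\epsilon|\,\big|\E[a_ia_j]-b_ib_j\big|\le C|\epsilon|N(\|r\|+|\epsilon|N)\le\|r\|^2+C'\epsilon^2N^2,
\]
which proves \eqref{eq:two}.

Summing \eqref{eq:two} over $i\ne j$ gives, for small $\alpha$,
\[
\|\mathsf Lf\|^2\ge(1-\lmax(J)-C\alpha)\sum_i\|\mathsf D_if\|^2\ge\tfrac14\E[f\,\mathsf Lf].
\]
So the bounded nonnegative self-adjoint operator $\mathsf L$ has no spectrum in $(0,1/4)$. Its kernel consists of the constants, because $\nu_{J,x}$ is equivalent to a product measure. Hence $\Var f\le4\sum_i\|\mathsf D_if\|^2\le\mathcal E(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Linear functions give $\|\Gamma\|\le4L+1$. Absorbing the diagonal of $J$ into the $d_i$ changes $J$ and $V(x+Jm)$ by $O(\sqrt\alpha)$ in norm, so we may assume that the diagonal is zero.

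Let $\theta:=x+Jm$ and $h:=J(\beta-m)$. Then $\E h_i^2\lesssim\alpha$. Given $\beta_{-i}$, the variable $\beta_i$ has mean $\psi_i'(\theta_i+h_i)$ and variance $\psi_i''(\theta_i+h_i)$. Hence
\[
\Cov(\beta-\Psi'(\theta+h),\beta)=\E V(\theta+h),\qquad\|\E V(\theta+h)-V(\theta)\|\lesssim\sqrt\alpha .
\]
For a unit vector $a$, let $f(\beta):=a^\top(\Psi'(\theta+h)-V(\theta)h)$. The identity above becomes
\[
a^\top\Gamma=a^\top\E V(\theta+h)+a^\top V(\theta)J\Gamma+\Cov(f,\beta).
\]
As $\|\Cov(f,\beta)\|^2\le\|\Gamma\|\Var f$, it suffices to show that $\Var f\lesssim\alpha$. We have
\[
\|f\|_\infty\lesssim\sqrt p,\qquad\nabla f=J(V(\theta+h)-V(\theta))a,\qquad|\partial_j^2f|\le2\sum_iJ_{ij}^2|a_i| .
\]
So $\osc_jf\lesssim|\partial_jf(\beta)|+\sum_iJ_{ij}^2|a_i|$, and
\[
\mathcal E(f)\lesssim\sum_ia_i^2\,\E h_i^2+\alpha^2\lesssim\alpha .
\]
The assumed inequality gives $\Var f\lesssim\alpha+1/p\lesssim\alpha$.
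\end{proof}

\end{document}
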